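# The Semismoothness Order of the Maximum Z-eigenvalue in Generic Families of Symmetric Tensors

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Li, Qi and Yu proved that the maximum Z-eigenvalue of a symmetric tensor of even order $m$ and dimension $n$ is semismooth of an order that is exponentially small in $n$. We study how far this order can be improved on a generic affine family with $r$ parameters, when it must hold at every parameter value. Fix an even $m\ge4$ and let $1/N$ be the best such order. For $n\le r\le n^m$ and $\theta=(r/n)^{1/(m-1)}$, we prove
$$2(m/2)^{\lfloor\theta\rfloor-1}-1\le N\le\exp\big(C_m\theta\log^3n\big).$$
Thus $n^\beta$ parameters, with $1<\beta\le m$, give the order $\exp(-n^{(\beta-1)/(m-1)+o(1)})$. For $r\le n+m-3$ we obtain the exact value $N=2\lfloor r/2\rfloor+1$. For large $n$, this formula already fails at some $r=O(n\log^{m-1}n)$. The same bounds hold for the Hölder exponent of the normalized eigenspace. The eigenvectors are not assumed to be isolated.

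KEY WORDS: Symmetric Tensor; Maximum Z-eigenvalue; Semismoothness; Generic Family; Łojasiewicz Exponent; Hilbert Function

## 1. INTRODUCTION

A real symmetric tensor $\mathcal A$ of order $m$ and dimension $n$ can be identified with the form
$$\mathcal Ax^m=\sum_{i_1,\dots,i_m}\mathcal A_{i_1\cdots i_m}x_{i_1}\cdots x_{i_m},\qquad x\in\mathbb R^n.$$
Its maximum Z-eigenvalue $\lambda_1^Z(\mathcal A)$ is the maximum of this form on the unit sphere. The maximizers make up the normalized eigenspace $E_1^Z(\mathcal A)$. Throughout, $m\ge4$ is even and $n\ge2$.

The order of semismoothness governs the local rate of nonsmooth Newton methods [16]. For eigenvalues of symmetric matrices it equals one [17]. For tensors, Li, Qi and Yu [14] proved that $\lambda_1^Z$ is semismooth, and $E_1^Z$ is Hölder stable, of order
$$\frac1{m(3m-3)^{n-1}-1}.\tag{1.1}$$
When the eigenspace is finite, Gwoździewicz's inequality [9] improves this to $(m-1)^{-(n-1)}$. An example in Kollár's paper [11] shows that an order valid for all tensors must be exponentially small. In contrast, Hu [10] proved that a generic tensor has only nondegenerate Z-eigenvectors, which gives order one. See [3] for generic optimality conditions in a wider setting.

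The perturbation and conic problems of [14] lie between these extremes. They involve an affine family
$$\mathcal A(v)=\mathcal A_0+\sum_{j=1}^rv_j\mathcal A_j,\qquad h(v)=\lambda_1^Z(\mathcal A(v)),\qquad v\in\mathbb R^r.\tag{1.2}$$
The data may be generic, but the relevant $v$ is selected by an optimization problem and cannot be assumed generic. We therefore ask for the best order $1/N(m,n,r)$ that holds at every $v$ for almost every family.

The singularity theory of maximum functions [1, 4] suggests $N=2\lfloor r/2\rfloor+1$, because a minimum of type $z^{2l}$ occurs in codimension $2l-2$ among smooth functions. However, forms of degree $m$ do not realize arbitrary jets of order above $m$, so jet transversality does not justify this count. Equisingular families of hypersurfaces of fixed degree can indeed have unexpected dimension. Gourevitch and Gourevitch [8] study this for isolated complex singularities, including the effect of adding variables.

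We show that the suggested value is correct for $r\le n+m-3$, and that a different law takes over once $r/n$ exceeds a power of $\log n$. Our main result, Theorem 5.1, determines $\log N$ up to a factor $O(\log^3n)$. For example, generic families of fourth-order tensors with $n^2$ parameters have order
$$\exp\big(-n^{1/3+o(1)}\big).$$
Here (1.1) gives about $9^{-n}$, while the smooth count predicts about $n^{-2}$. For every fixed $\varepsilon>0$ and large $n$, our upper bound on $N$ improves (1.1) throughout $r\le n^{m-\varepsilon}$.

For the lower bound, we embed Kollár's example in a set of tensors of small codimension. The upper bound must exclude every substantially cheaper source of degeneracy, including non-isolated eigenvectors. To do this, we relate codimension to the Hilbert function of an arc of almost maximizers. We then use the Eakin–Sathaye theorem [5, 7] and a linear Plünnecke inequality [13, 15] to reduce the number of variables. The effective Łojasiewicz inequality [6, 12] behind (1.1) is applied only after this reduction.

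Section 2 collects definitions and elementary lemmas. Section 3 constructs open sets of families with small order. Section 4 proves the two estimates behind the upper bounds, and Section 5 derives the main theorems. Section 6 lists open questions. Three known tools are stated in the Appendix.

## 2. PRELIMINARIES

Let $S$ be the space of symmetric tensors of order $m$ and dimension $n$, and let $\mathcal F_j(u)$ be the space of real forms of degree $j$ on $\mathbb R^u$. Norms are Euclidean. We write $a\asymp b$ when each side is at most a constant multiple of the other.

We use standard semialgebraic geometry [2]: quantifier elimination, semialgebraic choice, stratification, uniform finiteness and Puiseux expansions. A semialgebraic set cannot be covered by countably many semialgebraic sets of smaller dimension. The empty set has infinite codimension.

The function $\lambda_1^Z$ is convex, and by [14, Corollary 3.1],
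$$\partial\lambda_1^Z(\mathcal A)=\operatorname{conv}\{w^{\otimes m}:w\in E_1^Z(\mathcal A)\}.\tag{2.1}$$

**Definition 2.1**
Let $0<\rho\le1$. A finite convex function $g$ is *$\rho$th-order semismooth* at $v$ if
$$g(v+\delta)-g(v)-\langle\xi,\delta\rangle=O(\|\delta\|^{1+\rho})\quad\text{as }\delta\to0,$$
uniformly for $\xi\in\partial g(v+\delta)$. The eigenspace is *$\rho$th-order Hölder stable* at $\mathcal A$ if $\operatorname{dist}(w,E_1^Z(\mathcal A))=O(\|\Delta\|^\rho)$ as $\Delta\to0$, uniformly for $w\in E_1^Z(\mathcal A+\Delta)$.

**Definition 2.2**
For $r\ge1$, let $1/N(m,n,r)$ be the supremum of those $\rho\in(0,1]$ such that, for almost every $(\mathcal A_0,\dots,\mathcal A_r)\in S^{r+1}$, the function $h$ in (1.2) is $\rho$th-order semismooth at every $v\in\mathbb R^r$.

Let $f\in\mathcal F_m(u)$ be nonnegative, and let $Z(f)$ be its zero set on the unit sphere. If $Z(f)$ is empty or is the whole sphere, put $L(f)=0$. Otherwise
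$$\mu_f(t)=\min\{f(x):\|x\|=1,\ \operatorname{dist}(x,Z(f))=t\}$$
is positive and semialgebraic for small $t>0$. Hence $\mu_f(t)\asymp t^{L(f)}$ for a rational number $L(f)\ge2$, the *growth exponent* of $f$. On the sphere we have $f\ge c\operatorname{dist}(\cdot,Z(f))^{L(f)}$ for some $c>0$.

The growth exponent is invariant under invertible linear substitutions. Comparing it with a fixed rational number is a semialgebraic condition on $f$. For $\mathcal A\in S$ and an integer $L_*\ge2$, put
$$f_{\mathcal A}(x)=\lambda_1^Z(\mathcal A)\|x\|^m-\mathcal Ax^m,\qquad\Sigma(L_*)=\{\mathcal A:L(f_{\mathcal A})>L_*\}.$$
Then $f_{\mathcal A}\ge0$ and $Z(f_{\mathcal A})=E_1^Z(\mathcal A)$. Part (i) of the next lemma is the argument of [14, Section 4].

**Lemma 2.1**
Let $\rho=1/(L_*-1)$.

(i) At every $\mathcal A\notin\Sigma(L_*)$, the function $\lambda_1^Z$ is $\rho$th-order semismooth and the eigenspace is $\rho$th-order Hölder stable.

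(ii) If $\operatorname{codim}\Sigma(L_*)>r$, then almost every family (1.2) avoids $\Sigma(L_*)$, and $N(m,n,r)\le L_*-1$.

*Proof*
[Proof of (i)] Let $w\in E_1^Z(\mathcal A+\Delta)$, and let $p\in E_1^Z(\mathcal A)$ be nearest to $w$. Optimality of $w$ gives
$$c\|w-p\|^{L_*}\le f_{\mathcal A}(w)\le\Delta w^m-\Delta p^m\le C\|\Delta\|\,\|w-p\|.$$
Thus $\|w-p\|=O(\|\Delta\|^\rho)$ and
$$\lambda_1^Z(\mathcal A+\Delta)-\lambda_1^Z(\mathcal A)-\Delta w^m=-f_{\mathcal A}(w)=O(\|\Delta\|^{1+\rho}).$$
Now take convex combinations and use (2.1).

[Proof of (ii)] A family meeting $\Sigma(L_*)$ is determined by $v$, the point $\mathcal A(v)\in\Sigma(L_*)$, and $\mathcal A_1,\dots,\mathcal A_r$. Such families form a set of dimension at most $r+\dim\Sigma(L_*)+r\dim S<(r+1)\dim S$. For the other families, (i) and the convex chain rule apply to $h$. □

**Lemma 2.2**
Let $Q$ be an open cube and let $\Phi(s,t)$ be a semialgebraic map. Suppose that, for each $s\in Q$, it is defined and bounded for small $t>0$. Then for some $s\in Q$, the derivative $\partial_s\Phi(s,t)$ exists and is bounded for small $t>0$.

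*Proof*
For $j\in\mathbb N$, consider the set of $s$ such that $\Phi(s,\cdot)$ is defined and bounded by $j$ on $(0,1/j)$. These semialgebraic sets cover $Q$, so one contains a cube. Replace $Q$ by that cube.

For fixed $t$, each component of $\Phi(\cdot,t)$ has a uniformly bounded number of monotone pieces on each line parallel to an axis. Hence $\int_Q\|\partial_s\Phi(s,t)\|\,ds$ is bounded independently of $t$. By Fatou's lemma, $\liminf_{t\downarrow0}\|\partial_s\Phi(s,t)\|<\infty$ for almost every $s$.

The set where $\Phi$ is not $C^1$ has dimension at most $\dim Q$, so its fibre over almost every $s$ is finite. For such $s$, the semialgebraic function $t\mapsto\|\partial_s\Phi(s,t)\|$ has a limit in $[0,\infty]$. This limit is therefore finite almost everywhere. □

## 3. OPEN SETS OF FAMILIES WITH SMALL ORDER

In this section the coordinates are $x_0,\dots,x_{n-1}$, with unit vectors $e_0,\dots,e_{n-1}$. Define $\mathcal B$ by $\mathcal Bx^m=x_0^{m-1}x_1$.

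**Lemma 3.1**
Let $L>2$ and $r\ge1$, and let $M\subset S$ be semialgebraic of codimension at most $r$. Suppose that for every $\mathcal A\in M$ there is a smooth unit-speed curve $\sigma$ on the sphere with
$$E_1^Z(\mathcal A)=\{\pm\sigma(0)\},\qquad f_{\mathcal A}(\sigma(z))=O(|z|^L),\qquad\frac d{dz}\mathcal B\sigma(z)^m\Big|_{z=0}\ge\frac12.$$
Then every family in some nonempty open subset of $S^{r+1}$ has a parameter $v$ with the following property. For every $\rho>1/(L-1)$, the function $h$ is not $\rho$th-order semismooth at $v$, and the eigenspace is not $\rho$th-order Hölder stable at $\mathcal A(v)$.

*Proof*
Take $\mathcal A_0$ in a stratum of $M$ of maximal dimension. Choose $\mathcal A_1,\dots,\mathcal A_r$ which, together with the tangent space of the stratum, span $S$. Such choices are dense, so we may take $\mathcal A_1$ close to $\mathcal B$. By transversality, every nearby family meets $M$.

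Fix such a family, with $\mathcal A=\mathcal A(v)\in M$, and put $p=\sigma(0)$. For $\varepsilon>0$ let
$$\psi(\varepsilon)=\lambda_1^Z(\mathcal A+\varepsilon\mathcal A_1)-\lambda_1^Z(\mathcal A)-\varepsilon\mathcal A_1p^m.$$
Testing at $\sigma(z)$ gives $\psi(\varepsilon)\ge\varepsilon z/4-Cz^L$ for small $z>0$. Take $z$ to be a small multiple of $\varepsilon^{1/(L-1)}$. Together with evaluation at any $w\in E_1^Z(\mathcal A+\varepsilon\mathcal A_1)$, this yields
$$c\,\varepsilon^{1+1/(L-1)}\le\psi(\varepsilon)\le C\varepsilon\operatorname{dist}(w,\{\pm p\}).\tag{3.1}$$
This proves the assertion about the eigenspace. It also shows that $\psi(\varepsilon)/\varepsilon\to0$, since $w$ approaches $\{\pm p\}$.

If $h$ is $\rho$th-order semismooth at $v$, then $\psi-\varepsilon\psi'=O(\varepsilon^{1+\rho})$ almost everywhere. So $(\psi/\varepsilon)'=O(\varepsilon^{\rho-1})$, and integration gives $\psi=O(\varepsilon^{1+\rho})$. By (3.1), $\rho\le1/(L-1)$. □

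**Proposition 3.1**
The conclusion of Lemma 3.1 holds, and hence $N(m,n,r)\ge L-1$, in each of the following cases, where $k$ and $l$ are integers.

(i) $L=2(m/2)^{k-1}$, with $2\le k\le n$ and $r\ge nk^{m-1}$.

(ii) $L=2l$, with $4\le2l\le m(n-1)$ and $r\ge2l-2$.

*Proof*
[Proof of (i)] Put $s=m/2$. We use the homogenized example of [11],
$$f_0=\sum_{i=1}^{k-2}(x_0^{s-1}x_{i+1}-x_i^s)^2+x_{k-1}^{2s}.$$
It vanishes only if $x_{k-1}=\dots=x_1=0$. It equals $z^L$ on the curve $x_0=1$, $x_i=z^{s^{i-1}}$ for $1\le i<k$.

Write $y=(x_k,\dots,x_{n-1})$ and consider
$$f=f_0+\|y\|^2\|x\|^{m-2}+g,$$
where $g$ ranges over a small ball in the span of the monomials of degree $m$ having degree at least two in $y$. On the sphere, $|g|\le\|y\|^2/2$. Thus $f\ge0$ and $Z(f)=\{\pm e_0\}$.

Let $M$ consist of the tensors of the forms $-f$. Its codimension is the number of monomials of degree at most one in $y$, which is at most $k^m+(n-k)k^{m-1}=nk^{m-1}$. The curve above, with $y=0$, has tangent $e_1$ at $e_0$. After normalization it satisfies the hypotheses of Lemma 3.1.

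[Proof of (ii)] Since $l\le(m/2)(n-1)$, some monomial $P$ of degree $m/2$ satisfies $P(1,z,\dots,z^{n-1})=z^l$. Put
$$f_0=\|x\|^{m-4}\sum_{i=1}^{n-2}\big[(x_0x_{i+1}-x_1x_i)^2+(x_i^2-x_{i-1}x_{i+1})^2\big]+x_{n-1}^m+P^2.$$
At a zero of $f_0$, the coordinates $x_{n-1},\dots,x_1$ vanish in turn. So $Z(f_0)=\{\pm e_0\}$.

In the chart $x_0=1$, use the coordinates $z=x_1$ and $y_i=x_i-z^i$ for $i\ge2$. The first quadrics become $y_{i+1}-zy_i$, with $y_1=0$. All the quadrics are $O(\|y\|)$, while $P=z^l+O(\|y\|)$ and $x_{n-1}^{m/2}=O(\|y\|+|z|^l)$. Consequently,
$$f_0\asymp\|y\|^2+z^{2l}\quad\text{near }0.\tag{3.2}$$

Fix a small box around $0$. Every form $f$ close to $f_0$ is positive on the rest of projective space, and is strictly convex in $y$ on the box. Its minimizer $y_f(z)$ and the value $\varphi_f(z)=f(z,y_f(z))$ are analytic and semialgebraic in $(f,z)$. By (3.2), $y_{f_0}(z)=O(|z|^l)$ and $\varphi_{f_0}\asymp z^{2l}$. We may therefore assume that $\varphi_f^{(2l)}>0$ on the box.

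Consider the $2l$ equations in $(f,\tau)$
$$\varphi_f(\tau)=\varphi_f'(\tau)=\dots=\varphi_f^{(2l-1)}(\tau)=0.\tag{3.3}$$
Their differential at $(f_0,0)$ in the direction of a form $g$ is the $(2l-1)$-jet of $g(z,y_{f_0}(z))$. Along this curve, $x_i$ has order exactly $i$ for $i\le b:=\min(l,n)-1$. Monomials of degree $m$ thus realize every order from $0$ to $mb\ge2l$. The differential is surjective, so near $(f_0,0)$ the solutions form a manifold of dimension $\dim S+1-2l$.

For a solution, Taylor's formula gives $\varphi_f\asymp(z-\tau)^{2l}$. Hence $f\ge0$, and $f$ has exactly one projective zero. The form $\lambda\|x\|^m-f$, with $\lambda\in\mathbb R$, therefore determines $(\lambda,f,\tau)$. The corresponding tensors make up a set of codimension $2l-2$. The curve $(z,y_f(z))$ passes through the zero, near $e_0$, with tangent close to $e_1$. So Lemma 3.1 applies. □

## 4. CODIMENSION AND THE HILBERT FUNCTION OF AN ARC

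Let $\gamma(t)$, for small $t>0$, be a semialgebraic arc on the unit sphere of $\mathbb R^u$, with limit $p$ as $t\downarrow0$. For a polynomial $g$, let $\operatorname{ord}g$ be the leading Puiseux exponent of $g(\gamma(t))$, or $\infty$ if this germ vanishes. For rational $a>0$, define
$$H_a(j)=\operatorname{codim}\{g\in\mathcal F_j(u):\operatorname{ord}g\ge a\}.$$

Let $\mathcal O$ be the algebra of bounded semialgebraic germs at $0+$. Let $W_j\subset\mathcal O/t^a\mathcal O$ consist of the classes of $g(\gamma)/\langle p,\gamma\rangle^j$ with $g\in\mathcal F_j(u)$. Then
$$\dim W_j=H_a(j),\qquad W_j\subset W_{j+1},\qquad W_iW_j=W_{i+j},\tag{4.1}$$
where a product of subspaces means the span of the products. Thus $H_a(j)$ is nondecreasing in both $a$ and $j$. If $W_i=W_{i+1}$, then $W_j=W_i$ for all $j\ge i$.

### A Codimension Inequality

**Proposition 4.1**
Suppose that $\operatorname{codim}\Sigma(L_*)\le r$. Then there are an integer $2\le u\le n$, a nonnegative $f\in\mathcal F_m(u)$ with $L:=L(f)>L_*$, an arc $\gamma$ as above, and a subspace $T\subset\mathcal F_m(u)$ such that:

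(i) $\operatorname{dist}(\gamma,Z(f))\asymp t$, $f(\gamma)=O(t^L)$ and $\nabla f(\gamma)=O(t^{L-1})$;

(ii) $H_{L/2}(1)=u$;

(iii) every $g\in T$ satisfies $\operatorname{ord}g\ge L-1$ and $\nabla g(p)\perp\ker\nabla^2f(p)$;

(iv) $\operatorname{codim}T+(n-u)\big(H_{L/2}(m-1)-u\big)\le r+1$.

In particular,
$$H_{L-1}(m)\le\operatorname{codim}T\le r+1.\tag{4.2}$$

*Proof*
Call a nonnegative form *minimal* if its restriction to every proper linear subspace has smaller growth exponent. For rational $L>L_*$, let $M_{u,L}\subset\mathcal F_m(u)$ be the set of minimal forms with exponent $L$. This set is semialgebraic.

*Step 1: choice of arcs.* Let $f\in M_{u,L}$, and let $x$ attain $\mu=\mu_f(t)$. Minimize $f(y)+(2\mu/t)\|y-x\|$ over the sphere. A minimizer satisfies $\|y-x\|\le t/2$ and $f(y)\le\mu$. The tangential part of $\nabla f(y)$ has norm at most $2\mu/t$, and the radial part has norm $mf(y)$. Hence
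$$t/2\le\operatorname{dist}(y,Z(f))\le3t/2,\qquad f(y)\le\mu,\qquad\|\nabla f(y)\|\le(2/t+m)\mu.$$
Choose such a point $y=\gamma_f(t)$ semialgebraically in $(f,t)$. Every arc $\gamma_f$ satisfies (i).

*Step 2: these arcs satisfy (ii).* Suppose that a nonzero linear form $\ell$ has order at least $L/2$. Project $\gamma_f$ to $\ker\ell$ and normalize. The resulting arc $\tilde\gamma$ differs from $\gamma_f$ by $O(t^{L/2})=o(t)$. Since $L-1>L/2$, Taylor's formula gives $f(\tilde\gamma)=O(t^L)$.

The arc $\tilde\gamma$ tends to a zero of $f|_{\ker\ell}$, and stays at distance at least $ct$ from all such zeros. Therefore $L(f|_{\ker\ell})\ge L$, contrary to minimality.

*Step 3: counting extensions.* Partition each $M_{u,L}$ according to the value $\eta$ of $H_{L/2}(m-1)$ for the arc $\gamma_f$. This gives countably many semialgebraic pieces $M$.

The forms $F=f_{\mathcal A}$ with $\mathcal A\in\Sigma(L_*)$ make up a set of codimension at most $r+1$, since $F$ and $\lambda_1^Z(\mathcal A)$ determine $\mathcal A$. For such an $F$, take a subspace $U$ of least dimension $u$ with $L(F|_U)\ge L(F)$. Then $F|_U$ is minimal. After permuting coordinates, $U$ is the graph of an $(n-u)\times u$ matrix $Y$. Expand
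$$F(x,Yx+y)=f(x)+\sum_{i=1}^{n-u}y_ig_i(x)+(\text{terms of degree at least two in }y).$$
The form $f$ lies in one of the pieces $M$.

A nonnegative polynomial satisfies $\|\nabla F\|^2\le CF$ on compact sets. Hence $g_i(\gamma_f)=O(t^{L/2})$. Because $\gamma_f$ depends only on $f$, this imposes $\eta$ linear conditions on each $g_i$ once $f$ is fixed. The choice of $Y$ contributes $u(n-u)$ parameters. So the forms arising from a given piece and permutation lie in a semialgebraic set of codimension at least
$$\operatorname{codim}M+(n-u)\eta-u(n-u).$$
There are countably many such sets. For some piece $M$, this number is therefore at most $r+1$.

*Step 4: the tangent space.* Parametrize an open part of a top-dimensional stratum of $M$ by a semialgebraic $C^1$ embedding $s\mapsto f_s$ of a cube. Write $\gamma_s=\gamma_{f_s}$ and apply Lemma 2.2 to
$$\Phi(s,t)=\big(\gamma_s(t),\ t^{-L}f_s(\gamma_s(t)),\ t^{1-L}\nabla f_s(\gamma_s(t))\big).$$
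At the resulting $s$, put $f=f_s$ and $\gamma=\gamma_s$, and let $T$ be the tangent space of the stratum. Step 3 gives (iv).

Let $g\in T$, and let $\dot\gamma$ be the corresponding derivative of $\gamma_s$ with respect to $s$. Then $\dot\gamma$ is bounded and
$$g(\gamma)+\langle\nabla f(\gamma),\dot\gamma\rangle=O(t^L),\qquad\nabla g(\gamma)+\nabla^2f(\gamma)\dot\gamma=O(t^{L-1}).$$
The first relation gives $\operatorname{ord}g\ge L-1$. Letting $t\downarrow0$ in the second puts $\nabla g(p)$ in the range of $\nabla^2f(p)$. This proves (iii). □

### Reduction of the Number of Variables

The next bound does not involve the dimension $u$.

**Proposition 4.2**
Let $f$ and $\gamma$ satisfy Proposition 4.1(i), and let $0<a\le L-1$ be rational. Suppose that integers $D\ge m-1$ and $k\ge1$ satisfy
$$H_a(D)-H_a(D-1)<\binom{D+k}{k}.$$
Then, with $G=H_a(D-1)$,
$$a\le(12DG)^{3k+4}.$$

*Proof*
Let $I\subset\mathbb R[x]$ be generated by the forms of degree at most $D$ and order at least $a$. Every element of $I$ has order at least $a$. Put $R=\mathbb R[x]/I$, so that $\dim R_j=H_a(j)$ for $j\le D$.

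Let $V\subset\mathbb C^u$ be the zero set of $I$, and let $V_{\mathbb R}$ be its set of real points. Then $p\in V_{\mathbb R}$. The partial derivatives of $f$ belong to $I$, so $f$ vanishes on $V$ by Euler's identity. Consequently,
$$\operatorname{dist}(\gamma(t),V_{\mathbb R})\ge ct.\tag{4.3}$$

*Step 1: a projection.* The form $\ell_0=\langle p,x\rangle$ has order zero. Multiplication by it is thus injective from $R_{j-1}$ to $R_j$ for $j\le D$. By Lemma A.1, there are linear forms $\ell_1,\dots,\ell_k$ such that $R/(\ell_0,\dots,\ell_k)$ vanishes in degree $D$. This quotient has vector space dimension at most
$$\sum_{j<D}\dim(R/\ell_0R)_j=G.$$
In particular, $\dim_{\mathbb C}V\le k+1$.

Let $\Omega$ be the closure of the set of unit vectors in the directions
$$\gamma(t)-z\quad(z\in V_{\mathbb R},\ t\text{ small}),\qquad\operatorname{Im}z\quad(z\in V\setminus V_{\mathbb R}).$$
It is compact and semialgebraic, of dimension at most $2k+2$. Hence $2k+3$ generic real linear forms have no common zero on $\Omega$. Let $\pi=(\pi_1,\dots,\pi_K)$ be a basis of the span of these forms and $\ell_0,\dots,\ell_k$. Then $K\le3k+4$.

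If $z\in V$ and $\pi(z)$ is real, then $\pi(\operatorname{Im}z)=0$, so $z$ is real. Also, $\|\pi\|$ has a positive minimum on $\Omega$. With (4.3), we obtain
$$\pi(V)\cap\mathbb R^K=\pi(V_{\mathbb R}),\qquad\operatorname{dist}\big(\pi(\gamma(t)),\pi(V_{\mathbb R})\big)\ge c't.\tag{4.4}$$

*Step 2: a presentation of small degree.* By the graded Nakayama lemma, $R$ has at most $G$ minimal generators as a module over $P=\mathbb R[\pi_1,\dots,\pi_K]$. We claim that its minimal relations have degree at most $2D$.

Let $\mathfrak p=(\pi_1,\dots,\pi_K)\subset\mathbb R[x]$. Since $\mathbb R[x]$ is free over $P$, the degrees of the minimal relations are the degrees occurring in
$$\operatorname{Tor}_1^P(R,\mathbb R)=(I\cap\mathfrak p)/\mathfrak pI.$$
Take homogeneous generators $g_i$ of $I$ of degree at most $D$, and denote reduction modulo $\mathfrak p$ by a bar. The map $(\bar b_i)\mapsto\sum b_ig_i$ is a surjection from the syzygies of the $\bar g_i$ onto $(I\cap\mathfrak p)/\mathfrak pI$.

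In the polynomial ring $\mathbb R[x]/\mathfrak p$, the ideal $\bar I$ contains every form of degree $D$. It is therefore $D$-regular, so these syzygies are generated in degrees at most $D+1$. Moreover, $(I\cap\mathfrak p)/\mathfrak pI$ is annihilated by $I+\mathfrak p$, hence by all forms of degree $D$. It thus vanishes in degrees above $2D$, as claimed.

*Step 3: elimination.* We now have a presentation matrix of $R$ over $P$ with at most $G$ rows and entries of degree at most $2D$. Let $Q\in P$ be the sum of the squares of its minors that use all rows. Then $\deg Q\le4DG$.

These minors annihilate $R$ by Cramer's rule, so they lie in $I$. Hence $Q(\pi(\gamma))=O(t^{2a})$. They all vanish at $y\in\mathbb C^K$ exactly when $(R\otimes\mathbb C)/(\pi-y)\ne0$, that is, when $y\in\pi(V)$. By (4.4), the real zero set of $Q$ is $\pi(V_{\mathbb R})$, and $Q$ is nonconstant. Lemma A.2 at $\pi(p)$, together with (4.4), gives $2a\le(12DG)^K$. □

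## 5. THE ORDER IN A GENERIC FAMILY

In both theorems below, the upper bound comes from Lemma 2.1 and the lower bound from Lemma 3.1. They therefore remain true if semismoothness of $h$ in Definition 2.2 is replaced by semismoothness of $\lambda_1^Z$ at $\mathcal A(v)$, or by Hölder stability of the eigenspace at $\mathcal A(v)$.

### Many Parameters

**Theorem 5.1**
For every even $m\ge4$ there is a constant $C_m$ with the following property. If $n\ge2$, $n\le r\le n^m$ and $\theta=(r/n)^{1/(m-1)}$, then
$$2(m/2)^{\lfloor\theta\rfloor-1}-1\le N(m,n,r)\le\exp\big(C_m\theta\log^3n\big).$$

*Proof*
Note that $1\le\theta\le n$. The lower bound is trivial for $\theta<2$. Otherwise it is Proposition 3.1(i) with $k=\lfloor\theta\rfloor$.

For the upper bound, suppose that $\operatorname{codim}\Sigma(L_*)\le r$ and take the data of Proposition 4.1. Put $\kappa=4r/n$. Since $m\ge4$,
$$2(r+1)/n\le\kappa,\qquad2\kappa\le(2\theta)^{m-1}.$$
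We shall choose $a$ and $D$ such that
$$H_a(D)-H_a(D-1)\le(2\theta)^D.\tag{5.1}$$

*Case 1: $u\le n/2$.* Take $a=L/2$ and $D=m-1$. By Proposition 4.1(ii) and (iv),
$$H_a(D)-H_a(D-1)\le H_a(m-1)-u\le\kappa.$$
So (5.1) holds. Moreover, $H_a(D-1)\le r+1$ by (4.2).

*Case 2: $u>n/2$.* Take
$$s=\lceil\log_2n\rceil,\qquad D=(m-1)s,\qquad a=L/2-1.$$
Consider the spaces $W_j$ in $\mathcal O/t^{L-1}\mathcal O$. By (4.1) and (4.2),
$$\dim(W_1W_{m-1})\le r+1\le\kappa u=\kappa\dim W_1.$$
Lemma A.3 gives a nonzero subspace $X\subset W_1$ with $\dim(XW_D)\le\kappa^sn$.

Fix a nonzero $\xi\in X$. It has order less than $L/2$ by Proposition 4.1(ii). Thus a form whose class in $W_D$ is annihilated by $\xi$ has order greater than $L/2-1=a$. It follows that
$$H_a(D)\le\dim(\xi W_D)\le\kappa^sn\le(2\kappa)^s\le(2\theta)^D.$$
So (5.1) holds again, and $H_a(D-1)\le(2\theta)^D$.

In either case, let $k=\lceil2D\theta\rceil$. Then
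$$\binom{D+k}{k}=\prod_{i=1}^D\Big(1+\frac ki\Big)>(k/D)^D\ge(2\theta)^D,$$
so Proposition 4.2 applies. With constants depending only on $m$, we have $D=O(\log n)$, $k=O(\theta\log n)$ and $\log H_a(D-1)=O(\log^2n)$. Since $L\le2a+2$, we conclude that
$$L_*<L\le\exp(C_m\theta\log^3n).$$
Hence $\operatorname{codim}\Sigma(L_*)>r$ for $L_*=\lceil\exp(C_m\theta\log^3n)\rceil$. Lemma 2.1(ii) completes the proof. □

**Corollary 5.1**
Fix an even $m\ge4$.

(i) For fixed $1<\beta\le m$, as $n\to\infty$,
$$\log N(m,n,\lfloor n^\beta\rfloor)=n^{\frac{\beta-1}{m-1}+o(1)}.$$

(ii) There are $c,C>0$, depending only on $m$, such that for all $r\ge2^m$,
$$\exp(cr^{1/m})\le\sup_{n\ge2}N(m,n,r)\le\exp(Cr^{1/m}\log r).$$

*Proof*
Part (i) is immediate from Theorem 5.1. The lower bound in (ii) is Proposition 3.1(i) with $k=n=\lfloor r^{1/m}\rfloor$. For the upper bound, use (4.2) to apply Proposition 4.2 with $a=L-1$, $D=m$ and $k=\lceil m(r+1)^{1/m}\rceil$. Then conclude by Lemma 2.1(ii) as before. □

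### Few Parameters

**Theorem 5.2**
Let $m\ge4$ be even, $n\ge2$ and $1\le r\le n+m-3$. Then
$$N(m,n,r)=2\lfloor r/2\rfloor+1,$$
and the supremum in Definition 2.2 is attained.

*Proof*
Put $L_*=2\lfloor r/2\rfloor+2$. We have $L_*\le n+m-1\le m(n-1)+1$, so $L_*\le m(n-1)$ by parity. Proposition 3.1(ii) gives the lower bound for $r\ge2$. For $r=1$ it is trivial.

For the upper bound, suppose that $\operatorname{codim}\Sigma(L_*)\le r$ and take the data of Proposition 4.1. We shall derive the contradiction $L\le L_*$.

Write $\|\gamma-p\|\asymp t^\omega$. Then $0<\omega\le1$, because $p\in Z(f)$. Let $e\perp p$ be the limit of $(\gamma-p)/\|\gamma-p\|$. Since $\nabla f(\gamma)=O(t^{L-1})=o(t^\omega)$, we have $\nabla^2f(p)e=0$. Euler's identity gives $\nabla^2f(p)p=0$. The linear forms $\ell_0=\langle p,x\rangle$ and $\ell_1=\langle e,x\rangle$ have orders $0$ and $\omega$.

Put $J=\lceil L\rceil-1$. We claim that there are forms $q_j$ of degree $m-1$ with
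$$\operatorname{ord}q_j=j\omega\qquad(0\le j\le J-2).\tag{5.2}$$
There are three cases.

- Suppose that $H_{L-1}(i)=H_{L-1}(i+1)$ for some $1\le i\le m-1$. Modulo $t^{L-1}$, the space $W_{m-1}$ then contains every power of $\ell_1(\gamma)/\ell_0(\gamma)$. This gives (5.2).
- Suppose that $H_{L/2}(m-1)=u$. Modulo $t^{L/2}$, the space $W_1$ then contains all these powers. So there are linear forms of order $j\omega$ for $0\le j\le\lceil L/2\rceil-1$. Products of two of them with $\ell_0^{m-3}$ give (5.2), since $J-2\le2\lceil L/2\rceil-2$.
- Otherwise $H_{L-1}(m)\ge u+m-1$ and $H_{L/2}(m-1)\ge u+1$. Proposition 4.1(iv) and (4.2) then give $r+1\ge n+m-1$, which is excluded.

Set $g_0=\ell_0^m$ and $g_j=\ell_1q_{j-1}$ for $1\le j<J$. These $J$ forms have distinct orders below $L-1$. By Proposition 4.1(iii), they are independent modulo $T$. Hence $J\le r+1$, and so $L\le r+2$.

Suppose that $\ker\nabla^2f(p)$ contains a unit vector $e'$ orthogonal to $p$ and $e$. The functional $g\mapsto\langle\nabla g(p),e'\rangle$ vanishes on $T$ and on all the $g_j$, but not on $\ell_0^{m-1}\langle e',x\rangle$. Thus $J+1\le r+1$, and $L\le r+1\le L_*$.

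Otherwise the Hessian of $f$ on the sphere has corank one at $p$. By the splitting lemma, $f=\|y\|^2+\varphi(z)$ in local analytic coordinates, where $z\in\mathbb R$ and $\varphi\ge0$. The case $\varphi\equiv0$ contradicts Proposition 4.1(i), as $L>2$. So $\varphi\asymp z^{2l}$ for some integer $l$. The arc $\gamma$ gives $L\le2l$, and the growth inequality along the $z$-axis gives $L\ge2l$. Thus $L$ is an even integer not exceeding $r+2$, and again $L\le L_*$.

It follows that $\operatorname{codim}\Sigma(L_*)>r$, and Lemma 2.1(ii) applies. □

**Remark 5.1**
For fixed $m$, the range of Theorem 5.2 is optimal up to a factor $O(\log^{m-1}n)$. Indeed, for large $n$ and $r=n\lceil2\log_2n\rceil^{m-1}$, Theorem 5.1 gives $N\ge n^2-1>r+1$.

**Remark 5.2**
For the space tensors of [14], with $m=4$ and $n=3$, the order (1.1) is $1/323$. In generic families with $1$, $2$, $3$ and $4$ parameters, the best orders are $1$, $1/3$, $1/3$ and $1/5$.

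## 6. CONCLUSION AND REMARKS

For fixed even $m\ge4$, we determined the best semismoothness order of the maximum Z-eigenvalue on generic families with $r\le n+m-3$ parameters. For $n\le r\le n^m$, we showed that the logarithm of its reciprocal is $(r/n)^{1/(m-1)}$ up to a factor $O(\log^3n)$. The following questions are left open.

- Is $\log N(m,n,r)$ comparable to $\log r+(r/n)^{1/(m-1)}$ for $2\le r\le n^m$? Our bounds do not remove the factor $\log^3n$.
- What is the first $r$ at which $N=2\lfloor r/2\rfloor+1$ fails? For large $n$ it lies between $n+m-2$ and $O(n\log^{m-1}n)$.
- Our lower bounds concern the worst parameter of a family. Can equally small orders occur, for an open set of data, at a minimizer of $h$?

## APPENDIX

### Two Results from Algebra and Real Geometry

**Lemma A.1** (Eakin–Sathaye [7], in the graded form of [5])
Let $R$ be a standard graded algebra over an infinite field, and let $D,k\ge1$. If $\dim R_D<\binom{D+k}{k}$, then there are $\ell_1,\dots,\ell_k\in R_1$ such that $R/(\ell_1,\dots,\ell_k)$ vanishes in degree $D$.

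**Lemma A.2** ([6, 12])
Let $Q$ be a nonconstant real polynomial of degree at most $\delta$ in $K$ variables, and let $Q(y_0)=0$. There is $c>0$ such that, for all real $y$ near $y_0$,
$$|Q(y)|\ge c\operatorname{dist}\big(y,\{z\in\mathbb R^K:Q(z)=0\}\big)^{(3\delta)^K}.$$

### A Linear Plünnecke Inequality

The following argument is due to Petridis [15]; for linear versions see Lecouvey [13]. We include the proof because our algebra has zero divisors.

**Lemma A.3**
Let $A\ne0$ and $B$ be finite-dimensional subspaces of a commutative real algebra with unit, and suppose that $\dim(AB)\le\kappa\dim A$. Then some nonzero subspace $X\subset A$ satisfies $\dim(XB^s)\le\kappa^s\dim X$ for every $s\ge1$.

*Proof*
Choose a nonzero $X\subset A$ minimizing $\kappa'=\dim(XB)/\dim X$, so that $\kappa'\le\kappa$. We show by induction on $\dim C$ that $\dim(CXB)\le\kappa'\dim(CX)$ for every finite-dimensional subspace $C$.

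Adjoin an element $c$ to $C$, and let $X'=\{x\in X:cx\in CX\}$. The dimension of $CX$ increases by exactly $\dim X-\dim X'$. Since $cX'B\subset CXB$, the dimension of $CXB$ increases by at most
$$\dim(XB)-\dim(X'B)\le\kappa'(\dim X-\dim X').$$
This completes the induction. Now take $C=B^j$ for $j=0,\dots,s-1$. □
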